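# Hartigan's Method: Excess Volume without Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Telgarsky and Vattani bounded from below the volume of the region in which Hartigan's method for $k$-means reassigns a point that Lloyd's method leaves alone. This paper derives their theorem directly from the reassignment rule, using one dilation and two triangle inequalities. The argument needs no sphere geometry, no margin theorem, and no separate case for cells on the boundary of the cube. It also gives a stronger bound.

## 1 Introduction

The $k$-means problem asks for a partition of a finite sample in $\mathbb R^d$ into $k$ clusters which minimizes
$$\sum_{S}\sum_{x\in S}\|x-\mu(S)\|^2,$$
where $\mu(S)$ is the mean, or center, of cluster $S$. Exact minimization is NP-hard (Mahajan, Nimbhorkar, and Varadarajan 2009), and local search is the usual substitute. Lloyd's method halts when each point belongs to a nearest center (Lloyd 1982). Hartigan's method halts when no transfer of a single point lowers the cost, with the centers recomputed after the transfer (Hartigan 1975).

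The second condition is more demanding. Telgarsky and Vattani (2010) showed that it confines each cluster to a *circlonoi cell* inside its Voronoi cell. Their main theorem (their Theorem 3.1) bounds the volume of the unit cube which these cells leave uncovered. Later comparisons of the two methods treat noisy, high-dimensional data (Slonim, Aharoni, and Crammer 2013; Lederman et al. 2026), but we know of no other proof of the volume theorem.

The original proof has three stages. It computes the centers and radii of the spheres bounding a circlonoi cell. It then projects onto the line through two cluster centers and estimates a square root, obtaining a margin between each sphere and the Voronoi boundary. Finally, it shrinks the Voronoi cells, adding a boundary layer for those which meet a face of the cube.

The proof below keeps their idea of comparing volumes by scaling about the centers, a device also used for zone diagrams (Reem 2012). However, it follows a single point as it is pushed away from its center. The triangle inequality shows both that the point stays in its Voronoi cell and that it does not travel far. These two facts replace the spheres, the margin, and the boundary case.

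The ingredients have precedents. Pushing points away from their centers underlies the margin condition of Le Gouic and Paris (2018). Applying the triangle inequality to a ratio of distances is standard in work on center proximity (Awasthi, Blum, and Sheffet 2012), whose connection with circlonoi cells was noted by Deshpande, Louis, and Singh (2018).

Section 2 defines the cells, and section 3 states and proves the theorem. Section 4, on which the proof does not depend, discusses conventions and examples, including one where the boundary step of the original argument fails. Section 5 lists open problems.

## 2 Hartigan's Method

Fix a clustering of points of $Q=[0,1]^d$ into $k\ge2$ nonempty clusters with distinct centers. The Voronoi cell of a cluster $S$ is the polyhedron
$$V_S=\{y\in\mathbb R^d:\ \|y-\mu(S)\|\le\|y-\mu(T)\|\ \text{ for all }T\}.$$
These cells have disjoint interiors. Two clusters are *adjacent* if their cells share a facet. Since a polyhedron is determined by its facets, membership in $V_S$ need only be checked against adjacent $T$.

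When $|S|\ge2$, moving a point $x$ from $S$ to $T$ changes the cost by
$$\frac{|T|}{|T|+1}\|x-\mu(T)\|^2-\frac{|S|}{|S|-1}\|x-\mu(S)\|^2 .$$
The circlonoi cell $C_S$ is, by definition, the set of locations where none of these expressions is negative. That is, $x\in C_S$ iff
$$\|x-\mu(S)\|\le\sqrt{\Big(1-\frac1{|S|}\Big)\Big(1-\frac1{|T|+1}\Big)}\;\|x-\mu(T)\|\qquad\text{for all }T\ne S. \tag{1}$$
We use (1) for singletons as well, so the cell of a singleton is its center (cf. section 4.1).

## 3 Volume Analysis

The quantity of interest is the volume of
$$\Gamma=Q\setminus\bigcup_S C_S .$$
It is controlled by the sizes of the clusters and the spacing of their centers.

**Definition 3.1** (Telgarsky and Vattani 2010). *The Voronoi partition of a Lloyd-stable clustering is an $(m,\epsilon)$-Voronoi partition if:*

*(i) $|S|+|T|\le m$ whenever $S$ and $T$ are adjacent;*

*(ii) each center $\mu(S)$ is within distance $\epsilon$ of the boundary of $V_S$.*

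Necessarily $m\ge2$. A boundary point of $V_S$ is equidistant from $\mu(S)$ and an adjacent center, so by (ii) every $S$ has an adjacent $T$ with $\|\mu(S)-\mu(T)\|\le2\epsilon$.

**Theorem 3.1.** *For any $(m,\epsilon)$-Voronoi partition of an instance in $[0,1]^d$,*
$$\mathrm{Vol}(\Gamma)\ge1-\Big(1-\frac1m\Big)^d(1+2\epsilon)^d. \tag{2}$$
*In particular,*
$$\mathrm{Vol}(\Gamma)\ge\Big(1-2\epsilon\Big(1-\frac1m\Big)\Big)^d-\Big(1-\frac1m\Big)^d \tag{3}$$
*whenever the base of the first power is nonnegative, and for every $\epsilon$,*
$$\mathrm{Vol}(\Gamma)\ge e^{-2\epsilon d}-e^{-d/m}. \tag{4}$$

Inequalities (3) and (4) are the two assertions of Telgarsky and Vattani, with explicit constants in place of their $\Theta(\cdot)$. Inequality (2) is a packing statement: after the parts of the circlonoi cells in $Q$ are enlarged by the factor $m/(m-1)$, they still fit without overlap in a cube of side $1+2\epsilon$.

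*Proof.* Let $x\in C_S\cap Q$, and let $T$ be adjacent to $S$. By $\sqrt{ab}\le\frac{a+b}2$ and $\frac1a+\frac1b\ge\frac4{a+b}$, the square root in (1) is at most
$$1-\frac12\Big(\frac1{|S|}+\frac1{|T|+1}\Big)\le1-\frac2{m+1}=\frac{m-1}{m+1}.$$
So, with $r=\|x-\mu(S)\|/(m-1)$,
$$\|x-\mu(S)\|=(m-1)r,\qquad\|x-\mu(T)\|\ge(m+1)r. \tag{5}$$

Push $x$ a distance $r$ directly away from its center, to the point
$$y=\mu(S)+\frac m{m-1}\big(x-\mu(S)\big).$$
By (5) and the triangle inequality,
$$\|y-\mu(T)\|\ge mr=\|y-\mu(S)\|\qquad\text{and}\qquad\|\mu(S)-\mu(T)\|\ge2r .$$
Both hold for every adjacent $T$. The first therefore gives $y\in V_S$. The second gives $r\le\epsilon$, so $y\in[-\epsilon,1+\epsilon]^d$.

Thus the dilated copies of the sets $C_S\cap Q$ lie in different Voronoi cells and in a common cube of side $1+2\epsilon$. Hence
$$\Big(\frac m{m-1}\Big)^d\sum_S\mathrm{Vol}(C_S\cap Q)\le(1+2\epsilon)^d,$$
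which proves (2).

For (3), put $q=1-1/m$ and $\gamma=q\epsilon$. If $0\le1-2\gamma\le q$, there is nothing to prove. Otherwise the convex function $u^d$ gains at least as much over $[q+2\gamma,\,1]$ as over its left translate $[q,\,1-2\gamma]$. These two gains are the right sides of (2) and (3).

For (4), note that (2) gives $\mathrm{Vol}(\Gamma)\ge1-e^{2\epsilon d-d/m}$, and so $\mathrm{Vol}(\Gamma)\ge e^{-2\epsilon d}\,\mathrm{Vol}(\Gamma)\ge e^{-2\epsilon d}-e^{-d/m}$. □

The difference between (2) and (3) matters in high dimension. For fixed $m$ and $0<\epsilon\le1/(4m)$, the right side of (3) tends to zero as $d$ grows. In contrast, (2) gives $\mathrm{Vol}(\Gamma)\ge1-e^{-d/(2m)}$, which tends to one.

The margin on which the original proof rests (Theorem 2.4 there) is now a by-product. For any pair $S,T$ and any $x\in C_S$, the calculation above with $m=|S|+|T|$ places $y$ in the closed halfspace of points at least as near to $\mu(S)$ as to $\mu(T)$. Since $x=(1-\frac1m)y+\frac1m\mu(S)$, the distance from $x$ to the bisector is at least $\|\mu(S)-\mu(T)\|/(2m)$.

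## 4 Boundary Behavior

### 4.1 Conventions

Two degenerate cases must be excluded from a literal reading of the original statement.

First, Telgarsky and Vattani assign infinite radius to the spheres of a singleton, although their radius formula gives zero, in agreement with (1). Under the infinite-radius convention, one singleton makes $\Gamma$ empty, and no positive bound can hold. The conventions coincide on all clusterings without singletons.

Second, the base $1-2\gamma$ in (3) may be negative. The inequality is then vacuous for odd $d$. For even $d$ it is false once $\epsilon$ is large, since its right side exceeds one. Bounds (2) and (4) need no restriction.

### 4.2 Examples

The original proof intersects each Voronoi cell with $Q$ and shrinks the result by the factor $q$ about $\mu(S)$. It asserts that this set, together with the layer of width $\gamma$ along the faces of $Q$, covers $C_S\cap Q$.

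This can fail. Take $d=1$, $S=\{0.34,0.36\}$ and $T=\{0.54,0.56\}$, so that $m=4$, $\epsilon=0.1$ and $\gamma=0.075$. The shrunken cell of $S$ is $[0.0875,0.425]$. The point $0.08$ lies neither there nor in the layer, yet it belongs to $C_S$ because $0.27^2\le0.47^2/3$. In section 3, the estimate $r\le\epsilon$ makes this covering unnecessary.

The theorem is asymptotically tight on the line. For even $m\ge4$, place two sufficiently narrow clusters of $m/2$ points with centers $\frac12\pm\epsilon$. By (1), their cells consist of the points whose distance from $\frac12$ lies in $[\epsilon\theta,\epsilon/\theta]$, where
$$\theta=\tfrac12\big(m-\sqrt{m^2-4}\big)=m^{-1}+O(m^{-3}).$$
Choosing $\epsilon=\theta/2$ gives $\mathrm{Vol}(\Gamma)=\theta^2$. Both this and the right side of (2) equal $m^{-2}+O(m^{-3})$.

### 4.3 Cube-relative Adjacency

One could instead apply Definition 3.1 to the truncated cells $V_S\cap Q$, with (ii) referring to the facets they share with each other. Then (i) constrains fewer pairs. The same bounds follow if the cells are translated rather than dilated.

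**Theorem 4.1.** *Inequalities (2)–(4) also hold under this version of Definition 3.1.*

*Proof.* For $x\in C_S\cap Q$, write $r_x=\|x-\mu(S)\|/(m-1)$. As before, (5) holds for adjacent $T$, and $r_x\le\epsilon$. After discarding a null set of points $x$, the inequality in (5) is strict. Any $z\in Q$ within distance $r_x$ of $x$ then satisfies $\|z-\mu(S)\|\le mr_x<\|z-\mu(T)\|$ for all adjacent $T$. So $z$ is interior to $V_S\cap Q$, relative to $Q$.

Now let $x'\in C_{S'}\cap Q$ with $S'\ne S$. The segment from $x$ to $x'$ lies in $Q$, and none of its points is interior to both truncated cells. Hence $r_x+r_{x'}<\|x-x'\|$, and
$$\|\mu(S)-\mu(S')\|\le(m-1)(r_x+r_{x'})+\|x-x'\|<m\|x-x'\|. \tag{6}$$
The translates $(C_S\cap Q)-\mu(S)/m$ are therefore disjoint. They lie in $[-\gamma,q+\gamma]^d$, because
$$x-\frac{\mu(S)}m=qx+\frac{x-\mu(S)}m$$
and the last term has norm $qr_x\le\gamma$. Their total volume is thus at most $(q+2\gamma)^d$. This proves (2), and (3) and (4) follow as before. □

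When the distance ratio is assumed for all pairs of clusters, the separation (6) is Proposition 2.3(c) of Deshpande, Louis, and Singh (2018).

## 5 Open Problems

First, what is the best bound in terms of $m$, $\epsilon$ and $d$ when $d\ge2$? The packing argument ignores the space which curved cells must leave between them.

Second, Hartigan's method extends to Bregman divergences (Slonim, Aharoni, and Crammer 2013), which need not obey a triangle inequality. Which of them admit an analogue of (2)?
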